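# An Elementary Consistency Proof for Ising Models with Latent Conditional Gaussian Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent conditional Gaussian variables add a low-rank term to the otherwise sparse interaction matrix of an Ising model. Nussbaum and Giesen (2019) proved that a convex regularized likelihood problem recovers both terms, including their support and rank, in the high-dimensional setting. We give a short proof of this theorem. We minimize the objective over a small family of candidates that are consistent by construction. A single Newton step shows that the best candidate is stationary, and the stationarity equation is itself a factorization of the dual certificate. The proof needs no fixed-point theorem, no perturbation theory for tangent spaces, and no coupled stability condition. Beyond calculus and linear algebra, it uses only the matrix Bernstein inequality. It yields the theorem under weaker assumptions and with a smaller error constant.

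## 1 Introduction

Primal-dual witnesses go back to Wainwright (2009), who used them to analyze sparse regression. One constructs a point with the desired structure and then certifies that it solves the given convex problem. For sparsity this is straightforward, because the points with a given support lie in a linear space. Matrices of a given rank form a curved set, and much of the length of existing sparse + low-rank analyses is spent on this curvature.

Here, we consider Ising models on $\{0,1\}^d$ with $d\ge2$. Let $\mathrm{Sym}(d)$ be the space of symmetric $(d\times d)$-matrices with the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. The model with interaction matrix $\Theta\in\mathrm{Sym}(d)$ is
$$
p_\Theta(x)=\exp\big(x^\top\Theta x-a(\Theta)\big),\qquad a(\Theta)=\log\sum_{x\in\{0,1\}^d}\exp(x^\top\Theta x).
$$
Integrating out a few latent conditional Gaussian variables leads to an interaction matrix $\Theta^\star=S^\star+L^\star$, where $S^\star$ is sparse and $L^\star\succeq0$ has low rank. Given independent samples $x^{(1)},\dots,x^{(n)}$ from $p_{\Theta^\star}$, the negative log-likelihood is
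$$
\ell(\Theta)=a(\Theta)-\langle\Theta,\Phi^n\rangle,\qquad \Phi^n=\frac1n\sum_{k=1}^n x^{(k)}x^{(k)\top}.
$$
The two components are estimated by solving
$$
\min_{S,\,L\,\in\,\mathrm{Sym}(d)}\ f(S,L)=\ell(S+L)+\lambda_n\big(\gamma\|S\|_1+\operatorname{tr}L\big)\quad\text{s.t.}\quad L\succeq0, \tag{SL}
$$
where $\|S\|_1$ is the sum of the absolute values of the entries.

Nussbaum and Giesen (2019) showed that, with high probability, the solution is close to $(S^\star,L^\star)$ and has the correct signs and rank. Their proof passes through three auxiliary optimization problems and shows that all their solutions coincide. We obtain the theorem from one minimization of a smooth function over a ball.

## 2 Related Work

*Graphical models.* Ravikumar et al. (2011) carried the witness technique over to sparse Gaussian graphical models. They control the witness by showing that a Newton-type map sends a small ball into itself and then applying Brouwer's fixed-point theorem. We also use such a self-map, but not Brouwer's theorem.

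*Sparse + low-rank models.* The norm compatibility constants below, and the argument that a small product of them forces uniqueness, are due to Chandrasekaran et al. (2011). Chandrasekaran et al. (2012) introduced the assumptions and the proof scheme that Nussbaum and Giesen (2019) follow. The scheme proves a coupled stability condition on all tangent spaces near the true one. It then solves a non-convex problem, linearizes it at its solution, applies Brouwer's theorem, and removes the constraints again. Nearby tangent spaces also appear in the related analyses of Taeb and Chandrasekaran (2018) and Engelke and Taeb (2024).

*Conditions at the true tangent space.* Conditions at the true tangent space alone are known to give rank recovery in several other settings, see Bach (2008), Lee et al. (2015), and Vaiter et al. (2018). Chen et al. (2016) use such a condition for a pseudo-likelihood version of Problem (SL) in fixed dimension.

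The work closest to ours is that of Peng and Shen (2026) on Gaussian models. They prove a deterministic recovery theorem by parametrizing the low-rank witness with an explicit chart and solving the stationarity equations with Brouwer's theorem. Their theorem assumes invertibility and irrepresentability of the Fisher information on the coupled model space, which they derive from incoherence conditions in a separate theorem.

*Placement of our work.* The idea of building the witness in a chart is thus already in Peng and Shen (2026), and our chart is the textbook Schur complement chart. We simplify the argument in two further ways.

First, we observe that in this chart the gradient of the objective is exactly the difference between the dual matrix and a positive-semidefinite matrix with the right kernel. Hence, the equations for the witness are gradient equations, and minimization can replace Brouwer's theorem. That minimization suffices for gradient fields is a classical observation on variational inequalities, see Kinderlehrer and Stampacchia (1980).

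Second, we treat the interaction between the sparse and the low-rank part as an error term. We bound it as Chandrasekaran et al. (2012) do, but we never invert a coupled operator or establish irrepresentability for one.

## 3 Parametric and Algebraic Consistency

In this section, we state the assumptions and the theorem. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry, so that $\|X\|_\infty\le\|X\|$. Errors are measured in the norm
$$
\|(M,N)\|_\gamma=\max\{\|M\|_\infty/\gamma,\ \|N\|\}.
$$

### 3.1 The likelihood of the compound matrix

Let $\Phi^\star=\mathbb E[xx^\top]$ under the true model. Then $\nabla\ell(\Theta^\star)=\Phi^\star-\Phi^n$. The Hessian does not depend on the data, and $\langle X,\nabla^2\ell(\Theta)X\rangle$ is the variance of $x^\top Xx$ under $p_\Theta$. If this variance vanishes, then $x^\top Xx$ is constant on $\{0,1\}^d$, and the points $0$, $e_i$, and $e_i+e_j$ show that $X=0$. Hence, the Hessian is positive definite and $\ell$ is strictly convex.

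Set $H=\nabla^2\ell(\Theta^\star)$ and $h=\max_{\|X\|=1}\|HX\|$. As in Nussbaum and Giesen (2019), fix $r_0>0$ and let $l_0>0$ be a Lipschitz constant of the Hessian, in this operator norm, on the ball $\|\Theta-\Theta^\star\|\le r_0$. Integrating the Hessian along a segment gives
$$
\|\nabla\ell(\Theta^\star+\Delta)-H\Delta\|\le\|\Phi^n-\Phi^\star\|+\frac{l_0}{2}\|\Delta\|^2\qquad\text{for }\|\Delta\|\le r_0. \tag{1}
$$

### 3.2 Assumptions for individual recovery

Let $r=\operatorname{rank}L^\star$, and let the columns of $U\in\mathbb R^{d\times r}$ be an orthonormal basis of the range of $L^\star$. The tangent spaces at the true parameters are
$$
\Omega=\{M\in\mathrm{Sym}(d):\operatorname{supp}M\subseteq\operatorname{supp}S^\star\},\qquad T=\{UX^\top+XU^\top:X\in\mathbb R^{d\times r}\}.
$$
Orthogonal projections are denoted by $P_\Omega$, $P_T$, and so on. The norm compatibility constants are
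$$
\mu=\max_{M\in\Omega,\ \|M\|_\infty=1}\|M\|,\qquad \xi=\max_{N\in T,\ \|N\|=1}\|N\|_\infty .
$$
We take $S^\star$ and $L^\star$ to be non-zero. This is implicit in the original theorem, whose hypotheses divide by $\mu$ and $\xi$.

**Assumption 1 (Stability).** There are $\alpha>0$ and $\nu\in(0,\frac12]$ such that for all $M\in\Omega$ and $N\in T$,
$$
\begin{aligned}
\|P_\Omega HM\|_\infty&\ge\alpha\|M\|_\infty, &\qquad \|P_{\Omega^\perp}HM\|_\infty&\le(1-2\nu)\alpha\|M\|_\infty,\\
\|P_THN\|&\ge\alpha\|N\|, & \|P_{T^\perp}HN\|&\le(1-2\nu)\alpha\|N\|.
\end{aligned}
$$

**Assumption 2 ($\gamma$-feasibility).** Let $\beta$ be such that $\|HM\|\le\beta\|M\|$ for all $M\in\Omega$ and $\|HN\|_\infty\le\beta\|N\|_\infty$ for all $N\in T$. The parameter $\gamma$ satisfies
$$
\frac{3\beta(2-\nu)\xi}{\nu\alpha}\le\gamma\le\frac{\nu\alpha}{2\beta(2-\nu)\mu}.
$$

**Assumption 3 (Gap).** The smallest absolute value $s_{\min}$ of a non-zero entry of $S^\star$ and the smallest non-zero eigenvalue $\sigma_{\min}$ of $L^\star$ satisfy
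$$
s_{\min}\ge\frac{C_S\lambda_n}{\mu},\qquad\sigma_{\min}\ge\frac{C_L\lambda_n}{\xi},\qquad\text{where}\quad C_S=\frac\nu\beta,\quad C_L=\frac{3h}{\nu\alpha^2}.
$$

The assumptions of Nussbaum and Giesen (2019) imply these with the same $\alpha$, $\beta$, and $\nu$. They require the inequalities for $T$ also on all nearby tangent spaces. Their gap assumption has larger constants, and it has $\xi^2$ in place of $\xi\le1$.

### 3.3 Consistency theorem

For $\kappa>0$ let $c=8\max\{1,1/\kappa\}$, that is, $c=8$ whenever $\kappa\ge1$. We use the data-independent constants
$$
C_2=\frac{\sqrt{c\|\Phi^\star\|}}{\nu},\qquad
C_1=\max\left\{\frac{c}{\|\Phi^\star\|},\ \Big(\frac{4C_2}{\alpha r_0}\Big)^2,\ \Big(\frac{3l_0C_2}{\nu\alpha^2}\Big)^2\right\},\qquad C_3=\frac3\alpha .
$$

**Theorem 1 (Consistency).** *Suppose that Assumptions 1–3 hold, and that*
$$
n>\frac{C_1\kappa}{\xi^4}\,d\log d\qquad\text{and}\qquad\lambda_n=\frac{C_2}{\xi}\sqrt{\frac{\kappa\,d\log d}{n}} .
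$$
*Then, with probability at least $1-d^{-\kappa}$, Problem (SL) has a unique solution $(S_n,L_n)$, and this solution is*

*a) parametrically consistent: $\|(S_n-S^\star,L_n-L^\star)\|_\gamma\le C_3\lambda_n$,*

*b) algebraically consistent: $\operatorname{sign}S_n=\operatorname{sign}S^\star$ entrywise, with $\operatorname{sign}0=0$, and $\operatorname{rank}L_n=\operatorname{rank}L^\star$.*

Appendix A checks that the proof also covers the explicit constants and the choice of $\lambda_n$ in the original paper.

### 3.4 Outline of the proof

1. To each point of a small ball in $\Omega\times T$ we attach a *candidate* $(S,L)$. All candidates are parametrically and algebraically consistent.
2. One Taylor estimate shows that all candidates satisfy the strict inequalities among the optimality conditions.
3. The candidate with the smallest objective value also satisfies the equalities. Therefore, it is the unique solution.
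4. The matrix Bernstein inequality shows that the sampling error is small enough for the first three steps.

## 4 Discussion

The first three steps use only that $\ell$ is smooth, has a positive-definite Hessian, and satisfies (1). Hence, they apply to any loss on $\mathrm{Sym}(d)$ with these properties.

They also show that the natural scale is $\gamma$ rather than $\xi$, see Proposition 3. The largest feasible $\gamma$ is of order $1/\mu$. For this choice, Proposition 3 and Lemma 7 give consistency from order $\mu^4d\log d$ samples, with $\lambda_n$ of order $\mu\sqrt{d\log d/n}$ and with gaps $s_{\min}$ and $\sigma_{\min}$ of order $\lambda_n/\mu$ and $\mu\lambda_n$.

As in the original theorem, these orders treat $\alpha,\beta,\nu,h,r_0,l_0$, and $\|\Phi^\star\|$ as fixed. We do not study which families of Ising models satisfy the assumptions, or how these quantities depend on $d$ for such families.

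## 5 Proof of the Consistency Theorem

### 5.1 Preliminaries

We abbreviate $\lambda=\lambda_n$.

**Block notation.** Block matrices refer to an orthonormal basis whose first $r$ vectors are the columns of $U$. Supports, signs, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ always refer to the standard basis. The space $T$ consists of the symmetric matrices $X$ with $X_{22}=0$, and $P_{T^\perp}$ keeps only the block $X_{22}$. In particular,
$$
\|P_{T^\perp}X\|\le\|X\|,\qquad\|P_TX\|\le2\|X\|,\qquad\|P_TI\|=1 .
$$

**Lemma 2 (comparison of constants).** *Assumptions 1 and 2 imply that $\alpha\le\min\{\beta,h\}$ and*
$$
\beta\xi\le\frac{\nu\alpha\gamma}{3},\qquad\beta\mu\gamma\le\frac{\nu\alpha}{3},\qquad 9\xi\le\gamma\le\mu\gamma\le\frac16 .
$$

*Proof.* Pick $(i,j)\in\operatorname{supp}S^\star$, and let $M\in\Omega$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Then $\|M\|=\|M\|_\infty=1$. Hence, $\mu\ge1$ and
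$$
\alpha\le\|P_\Omega HM\|_\infty\le\|HM\|\le\min\{\beta,h\}.
$$
The other claims now follow from the bounds on $\gamma$, using $2-\nu\ge\frac32$ and $(2-\nu)/\nu\ge3$. ∎

Steps 1–3 prove the following deterministic statement.

**Proposition 3 (deterministic recovery).** *Suppose that Assumptions 1 and 2 hold, that $\lambda>0$, and that*
$$
\|\Phi^n-\Phi^\star\|\le\frac{\nu\gamma\lambda}{6}, \tag{2}
$$
$$
\lambda\le\min\Big\{\frac{\alpha r_0}{4},\ \frac{\nu\alpha^2\gamma}{24\,l_0}\Big\}, \tag{3}
$$
$$
s_{\min}\ge\frac{3\gamma\lambda}{\alpha},\qquad\sigma_{\min}\ge\frac{24\,h\lambda}{\nu\alpha^2\gamma}. \tag{4}
$$
*Then Problem (SL) has a unique solution, and it has properties a) and b) of Theorem 1.*

We work with the radius $\tau=\lambda/((1-\nu)\alpha)$ and the margin $\varepsilon=\nu\alpha\tau$. They satisfy
$$
\alpha\tau=\lambda+\varepsilon,\qquad(1-2\nu)\alpha\tau=\lambda-\varepsilon,\qquad\tau\le\frac{2\lambda}{\alpha},\qquad\nu\lambda\le\varepsilon. \tag{5}
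$$

### 5.2 Step 1: A ball of consistent candidates

Let $\mathcal B=\{(M,N)\in\Omega\times T:\|(M,N)\|_\gamma\le\tau\}$. For $(M,N)\in\mathcal B$ we write
$$
L^\star+N=\begin{pmatrix}A&B^\top\\B&0\end{pmatrix},\qquad K=BA^{-1},\qquad V=\begin{pmatrix}-K^\top\\I\end{pmatrix}.
$$
The *candidate* of $(M,N)$ is obtained by filling in the zero block such that the rank becomes $r$:
$$
S=S^\star+M,\qquad L=\begin{pmatrix}I\\K\end{pmatrix}A\begin{pmatrix}I\\K\end{pmatrix}^{\!\top}=L^\star+N+Q,\qquad Q=\begin{pmatrix}0&0\\0&KB^\top\end{pmatrix}.
$$
Note that $Q\in T^\perp$ and $LV=0$.

**Lemma 4 (consistency of the candidates).** *For every $(M,N)\in\mathcal B$ we have $A\succ0$ and*
$$
\|K\|\le\frac{\nu\alpha\gamma}{6h}\le\frac{\nu\gamma}{6},\qquad\|Q\|\le\|K\|\,\tau. \tag{6}
$$
*The candidate $(S,L)$ is feasible for Problem (SL) and has properties a) and b).*

*Proof.* By (4), (5), and Lemma 2,
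$$
\frac{2\tau}{\sigma_{\min}}\le\frac{\nu\alpha\gamma}{6h}\le\frac{\nu\gamma}{6}\le\frac12 .
$$
Hence, $A\succeq(\sigma_{\min}-\tau)I\succeq\frac12\sigma_{\min}I$. Together with $\|B\|\le\|N\|\le\tau$, this gives (6).

Since $A\succ0$, the matrix $L$ is positive semidefinite of rank $r$. Since $\|M\|_\infty\le\gamma\tau<s_{\min}$, the signs of $S$ are those of $S^\star$. Finally, $\|(M,N+Q)\|_\gamma\le\frac32\tau\le3\lambda/\alpha$. ∎

### 5.3 Step 2: Strict dual feasibility of all candidates

For a candidate $(S,L)$ we set
$$
G=\nabla\ell(S+L)\qquad\text{and}\qquad W=G+\lambda I .
$$

**Lemma 5 (strict dual feasibility).** *For every $(M,N)\in\mathcal B$ we have*
$$
\|G-HM\|_\infty\le\tfrac56\gamma\varepsilon,\qquad\|G-HN\|\le\tfrac5{12}\varepsilon, \tag{7}
$$
*and consequently*
$$
\|P_{\Omega^\perp}G\|_\infty<\gamma\lambda,\qquad0\prec W_{22}\prec2\lambda I. \tag{8}
$$

*Proof.* The error $\Delta=M+N+Q$ of the compound matrix satisfies $\|\Delta\|\le\mu\gamma\tau+\frac32\tau\le2\tau\le r_0$. Therefore,
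$$
\|G-HM-HN\|\le\|\Phi^n-\Phi^\star\|+2l_0\tau^2+h\|Q\|\le\frac{\gamma\varepsilon}{2},
$$
where the first inequality follows from (1). For the second inequality, each of the three terms is at most $\gamma\varepsilon/6$, by (2), (3), and (6), respectively, together with (5).

By Lemma 2, the cross terms satisfy
$$
\|HN\|_\infty\le\beta\xi\tau\le\frac{\gamma\varepsilon}{3},\qquad\|HM\|\le\beta\mu\gamma\tau\le\frac{\varepsilon}{3}.
$$
Now (7) follows from the triangle inequality and $\gamma\le\frac16$.

Stability and (5) give $\|P_{\Omega^\perp}HM\|_\infty\le\gamma(\lambda-\varepsilon)$ and $\|P_{T^\perp}HN\|\le\lambda-\varepsilon$. Adding (7) yields $\|P_{\Omega^\perp}G\|_\infty<\gamma\lambda$ and $\|G_{22}\|<\lambda$, which is (8). ∎

### 5.4 Step 3: The best candidate is the solution

Let $F(M,N)=f(S,L)$ be the objective value of the candidate. The function $F$ is smooth on a neighborhood of $\mathcal B$ in $\Omega\times T$, because there $A$ is invertible and $\|S\|_1=\langle\operatorname{sign}S^\star,S\rangle$. In particular, it attains its minimum on the compact set $\mathcal B$.

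**Lemma 6 (stationarity).** *At a minimizer of $F$ over $\mathcal B$ we have*
$$
P_\Omega G=-\gamma\lambda\operatorname{sign}S^\star\qquad\text{and}\qquad W=VW_{22}V^\top. \tag{9}
$$

*Proof.* We first compute the gradient of $F$. The matrix
$$
W-VW_{22}V^\top=P_TW+\begin{pmatrix}-K^\top W_{22}K&K^\top W_{22}\\W_{22}K&0\end{pmatrix} \tag{10}
$$
lies in $T$. Let a dot denote the derivative in a direction $(\dot M,\dot N)\in\Omega\times T$. Differentiating $LV=0$ and multiplying by $V^\top$ from the left gives $V^\top\dot LV=0$. Since also $\dot L-\dot N=\dot Q\in T^\perp$, we get
$$
\langle W,\dot L\rangle=\langle W-VW_{22}V^\top,\dot L\rangle=\langle W-VW_{22}V^\top,\dot N\rangle .
$$
By the chain rule, $\dot F=\langle G+\gamma\lambda\operatorname{sign}S^\star,\dot M\rangle+\langle W,\dot L\rangle$. Hence, the gradient of $F$ in $\Omega\times T$ is
$$
g=(g_1,g_2)=\big(P_\Omega G+\gamma\lambda\operatorname{sign}S^\star,\ \ W-VW_{22}V^\top\big),
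$$
and (9) says that $g=0$.

Next, we show that a Newton step does not leave $\mathcal B$. Define the operator $J(M,N)=(P_\Omega HM,P_THN)$ on $\Omega\times T$. It is self-adjoint and positive definite because $H$ is, and stability gives $\|Jz\|_\gamma\ge\alpha\|z\|_\gamma$ for all $z\in\Omega\times T$. At any point $z=(M,N)\in\mathcal B$ we have
$$
\begin{aligned}
\|g_1-P_\Omega HM\|_\infty&\le\gamma\lambda+\|G-HM\|_\infty\le\gamma(\lambda+\varepsilon),\\
\|g_2-P_THN\|&\le\lambda+2\|G-HN\|+\|W_{22}\|\big(\|K\|+\|K\|^2\big)\\
&\le\lambda+\tfrac56\varepsilon+\tfrac19\nu\lambda\le\lambda+\varepsilon,
\end{aligned}
$$
where we used (7), (10), $\|W_{22}\|\le2\lambda$, and $\|K\|\le\nu/36$. Thus $\|g-Jz\|_\gamma\le\lambda+\varepsilon=\alpha\tau$, and the point
$$
z'=z-J^{-1}g=J^{-1}(Jz-g)
$$
lies in $\mathcal B$.

Finally, let $z$ be a minimizer. Since $\mathcal B$ is convex, the derivative of $F$ at $z$ in the direction $z'-z$ is non-negative, that is,
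$$
0\le\langle g,z'-z\rangle=-\langle g,J^{-1}g\rangle .
$$
As $J^{-1}$ is positive definite, it follows that $g=0$. ∎

*Proof of Proposition 3.* Let $(S,L)$ be the candidate of a minimizer of $F$, with its matrices $G$, $W$, $K$, and $V$. By Lemma 4, it suffices to show that $(S,L)$ is the unique solution of Problem (SL). For every feasible pair $(S',L')$, the second equation in (9) gives
$$
f(S',L')=\Big[\ell(S'+L')-\langle G,S'+L'\rangle\Big]+\Big[\gamma\lambda\|S'\|_1+\langle G,S'\rangle\Big]+\big\langle W_{22},V^\top L'V\big\rangle .
$$
The pair $(S,L)$ minimizes each of the three terms separately:

- The first term is a strictly convex function of $S'+L'$ whose gradient vanishes at $S+L$.
- By (8) and (9), the second term is non-negative, vanishes at $S$, and is positive if $S'\notin\Omega$.
- Since $W_{22}\succ0$ and $L'\succeq0$, the third term is non-negative. It vanishes exactly if $L'V=0$, which holds for $L$.

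Hence, $(S,L)$ is a solution. Moreover, any solution $(S',L')$ satisfies $S'+L'=S+L$, $S'\in\Omega$, and $L'V=0$. The matrix $X=L'-L=S-S'$ therefore lies in $\Omega$ and satisfies $XV=0$. In particular, $X_{22}=X_{21}K^\top$. It follows that
$$
\|X\|\le\mu\|X\|_\infty\le\mu\big(\xi\|P_TX\|+\|X_{22}\|\big)\le\mu\big(2\xi+\|K\|\big)\|X\|\le\mu\gamma\|X\|\le\tfrac16\|X\|,
$$
where the last two inequalities follow from (6) and Lemma 2. Thus $X=0$, and the solution is unique. ∎

### 5.5 Step 4: Sampling error and completion of the proof

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied to both signs). If $Y_1,\dots,Y_n$ are independent random matrices in $\mathrm{Sym}(d)$ with $\mathbb EY_k=0$, $\|Y_k\|\le b$ almost surely, and $\|\sum_k\mathbb EY_k^2\|\le v$, then for all $t>0$,
$$
\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
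$$

**Lemma 7 (sampling error).** *Let $u_n=\sqrt{c\kappa\|\Phi^\star\|\,d\log d/n}$. If $u_n\le\|\Phi^\star\|$, then $\|\Phi^n-\Phi^\star\|\le u_n$ with probability at least $1-d^{-\kappa}$.*

*Proof.* Let $Y_k=x^{(k)}x^{(k)\top}-\Phi^\star$. Both terms lie between $0$ and $dI$, so $\|Y_k\|\le d$. Moreover, $\mathbb EY_k^2\preceq\mathbb E[\|x\|_2^2\,xx^\top]\preceq d\,\Phi^\star$. With $t=nu_n$, the failure probability is at most
$$
2d\exp\Big(-\frac{3nu_n^2}{8d\|\Phi^\star\|}\Big)=2d^{\,1-3\max\{\kappa,1\}}\le d^{-\kappa},
$$
where the inequality uses $d\ge2$. ∎

*Proof of Theorem 1.* We verify (2)–(4), using $\xi\le1$ and $9\xi\le\gamma$.

The bound on $n$ implies $u_n\le\|\Phi^\star\|$, and the choice of $\lambda$ means that $u_n=\nu\xi\lambda\le\nu\gamma\lambda/9$. By Lemma 7, condition (2) holds with probability at least $1-d^{-\kappa}$.

The bound on $n$ also gives
$$
\lambda<\frac{C_2\,\xi}{\sqrt{C_1}}\le\xi\min\Big\{\frac{\alpha r_0}{4},\ \frac{\nu\alpha^2}{3l_0}\Big\},
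$$
which implies (3). Finally, the gap assumption and Lemma 2 give
$$
s_{\min}\ge\frac{\nu\lambda}{\beta\mu}\ge\frac{3\gamma\lambda}{\alpha},\qquad\sigma_{\min}\ge\frac{3h\lambda}{\nu\alpha^2\xi}\ge\frac{27\,h\lambda}{\nu\alpha^2\gamma},
$$
which implies (4). The theorem now follows from Proposition 3. ∎

## Appendix A: Comparison with the Original Statement

**Explicit constants.** Nussbaum and Giesen (2019, Section 5.1) make their theorem precise using constants $\omega,c_0,\dots,c_6$. We check that these precise hypotheses also imply (2)–(4).

Since $\alpha\le\beta$ by Lemma 2, their definitions reduce to $\omega=1$, $c_0=2l_0$, and $c_1=r_0/2$. Their $c$ is an unspecified absolute constant for which the bound of Lemma 7 holds when $\kappa\ge1$. The following argument works for any such constant.

Their regularization parameter is $\lambda=6(2-\nu)u_n/(\nu\xi)$. Their bound on $n$ states that $u_n<\|\Phi^\star\|$ and
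$$
\lambda<\frac{3\alpha(2-\nu)}{16(3-\nu)}\min\Big\{\frac{r_0}{4},\ \frac{\alpha\nu\xi}{256\,l_0(3-\nu)}\Big\}.
$$
The factor in front of the minimum is at most $\alpha/8$, so (3) holds. Since $u_n\le\nu\xi\lambda/9$, condition (2) holds with probability at least $1-d^{-\kappa}$.

Their gap assumption reads $s_{\min}\ge c_6\lambda/\mu$ and $\sigma_{\min}\ge c_5\lambda/\xi^2$. With $c_2=40/\alpha+1/h$, these constants satisfy
$$
c_6=\frac{\nu\alpha c_2}{2\beta(2-\nu)}\ge10\,C_S,\qquad c_5\ge\Big(\frac{6(2-\nu)}{\nu}+1\Big)c_2^2\,h\ge C_L .
$$
Hence, Assumption 3 holds, and with it (4).

Proposition 3 therefore applies. Its error bound $3\lambda/\alpha$ is smaller than their bound $\frac{32(3-\nu)}{3\alpha(2-\nu)}\lambda$, which is at least $16\lambda/\alpha$.

**Small values of $\kappa$.** The original theorem is stated for $\kappa>0$, but its probabilistic step assumes $\kappa\ge1$. Theorem 1 covers all $\kappa>0$, with $C_1$ and $C_2$ depending on $\kappa$ only when $\kappa<1$.

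Some such dependence is necessary. Fix any model and any $\gamma$ that satisfy the stability and $\gamma$-feasibility assumptions, and suppose that the constants did not depend on $\kappa$. Take $n=1$ and let $\kappa\to0$. Then $\lambda\to0$, and the sample size and gap conditions eventually hold. Since $1-d^{-\kappa}>0$, there would be samples and corresponding solutions with $S+L\to\Theta^\star$. Optimality in $S$ gives
$$
\|\nabla a(S+L)-\Phi^1\|_\infty\le\gamma\lambda\to0 .
$$
This is impossible, because the entries of $\Phi^1$ are $0$ or $1$, whereas those of $\nabla a(\Theta^\star)=\Phi^\star$ lie strictly between $0$ and $1$.
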